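# A SHORT PROOF OF THE EXISTENCE AND UNIQUENESS OF HYPER MARKOV LAWS

Claude

*Autonomous unpublished manuscript*

Dawid and Lauritzen showed that hyperconsistent laws on the cliques of a decomposable graph extend to exactly one hyper Markov law. We prove this by treating independence among the variables and independence among their random marginal distributions as a single relation. That relation obeys a chain rule which involves no graph, and the theorem follows by induction on the cliques. Directed graphs, collapsibility and the corresponding theorem for ordinary Markov distributions are not needed.

The same induction gives the global hyper Markov property. It also reduces the hyper Markov property of maximum likelihood estimators to a calculation within one clique.

*Key words and phrases.* Conditional independence, decomposable graphs, hyper Markov law, Markov combination, maximum likelihood.

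## 1. Introduction.

Hyper Markov laws were introduced by Dawid and Lauritzen (1993), cited below as DL, and now supply the standard priors for decomposable graphical models. The hyper Dirichlet and hyper inverse Wishart laws are both defined through the main theorem of that paper, Theorem 3.9: laws on the cliques which agree on overlaps determine a unique hyper Markov law, obtained by attaching one clique at a time.

The difficulty can be seen on the path $a - b - c - d$. Let $\theta$ be a random distribution of the four variables, built by joining $\theta_{ab}$ to $\theta_{bc}$ and then attaching $\theta_{cd}$. One must verify, among other things, that $\theta_{ab}$ and $\theta_{bcd}$ are independent given $\theta_b$. For this one needs $\theta_{bcd}$ to be a function of $\theta_{bc}$ and $\theta_{cd}$, whereas in general two marginals do not determine a joint distribution.

DL establish such functional relations from the graph. They first develop the theory of Markov distributions, using perfect directed versions of the graph and the collapsibility results of Asmussen and Edwards (1983). This takes their Theorem 2.6, Corollary 2.7, results A.6–A.8, and Propositions B.1, B.2 and B.5–B.7. They then derive the functional relations (Lemma 3.1) and repeat the argument for laws (Proposition 3.8 and Theorem 3.9). The global property, Theorem 3.10, needs a further argument in which edges are added to the graph one by one. Later treatments [Heinz (2009) and Byrne and Dawid (2015)] rely on DL for the theorem, and we know of no shorter proof in print.

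Our observation is that each functional relation is needed at exactly the step where the corresponding independence among the variables supplies it. If the two kinds of independence are carried together, the difficulty is met once, in Lemma 3.2, and the preliminary theory can be dropped. From graph theory we use only the numbering of the cliques that appears in the statement of the theorem. No result of DL is assumed.

Several ingredients are old. The two combinations $\star$ and $\odot$ are those of DL, and our induction is a variant, by cliques, of the one in their Proposition B.2. Arguments of this kind are familiar for database schemes [Beeri, Fagin, Maier and Yannakakis (1983)] and for general semi-graphoids [see Lauritzen and Zwiernik (2026), Lemma 3.8]. Dawid and Studený (1999) derive independence relations from abstract combination operations. We also recall a "hyper" form of independence among the examples in Dawid's axiomatic work [Dawid (1998, 2001)], so we claim no priority for the relation itself or its formal properties. The contribution is the short route to the theorem.

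Section 2 fixes notation, Section 3 contains the proof and Section 4 treats maximum likelihood estimators. A measurability point, left implicit in DL, is checked in the Appendix.

## 2. Markov distributions.

**2.1. *Conditional independence.*** Random variables take values in standard Borel spaces, and "is a function of" means "is almost surely equal to a measurable function of." The assumption on the spaces serves only to make the combinations below exist and be measurable, which the statement of the theorem already presupposes. No densities are required.

Besides symmetry, we use one standard rule for conditional independence [Dawid (1979)]. If $W$ is a function of $Z$, and $Z$ is a function of $Y$, then

$$
U \perp\!\!\!\perp Y \mid W \quad\Longleftrightarrow\quad U \perp\!\!\!\perp Z \mid W \ \text{ and } \ (U,Z) \perp\!\!\!\perp Y \mid Z. \tag{1}
$$

Indeed, the last statement is the same as $U \perp\!\!\!\perp Y \mid Z$; and for bounded $f$, the expectations $\mathbf E\{f(U)\mid Y\}$ and $\mathbf E\{f(U)\mid W\}$ agree if and only if both agree with $\mathbf E\{f(U)\mid Z\}$.

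We also use the usual *conditionally independent coupling*. Suppose that distributions are given for $U$ and $Y$, under which $u(U)$ and $y(Y)$ have a common distribution. Then exactly one joint distribution with these marginals has $u(U)=y(Y)$ almost surely and $U \perp\!\!\!\perp Y \mid u(U)$. It is obtained by drawing the common value, and then drawing $U$ and $Y$ independently from their conditional distributions given that value.

**2.2. *Markov combination.*** Let $(X_v)_{v\in V}$ be a finite collection of variables. A *distribution over* $A\subseteq V$ is a distribution for $X_A=(X_v)_{v\in A}$, and $P_A$ denotes the marginal of $P$ over $A$.

Distributions $Q$ over $A$ and $R$ over $B$ are *consistent* if $Q_{A\cap B}=R_{A\cap B}$. Their conditionally independent coupling is then a distribution over $A\cup B$, the *Markov combination* $Q\star R$. Thus

$$
P_{A\cup B}=P_A\star P_B \quad\Longleftrightarrow\quad X_A \perp\!\!\!\perp X_B\mid X_{A\cap B}\ \text{ under } P. \tag{2}
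$$

The map $(Q,R)\mapsto Q\star R$ is measurable; see the Appendix.

**2.3. *Decomposable graphs.*** Let $\mathscr G$ be a decomposable graph with vertex set $V$. Fix any *perfect numbering* $C_1,\dots,C_k$ of its cliques. This has its standard meaning: with

$$
H_i=C_1\cup\dots\cup C_i,\qquad S_i=H_{i-1}\cap C_i,
$$

each $S_i$, $i\ge2$, is contained in some $C_j$ with $j<i$. The decomposable graphs are precisely those which admit such a numbering [Lauritzen (1996), Proposition 2.17].

Call a pair $(A,B)$ of subsets of $V$ a *split* if every clique is contained in $A$ or in $B$. Equivalently, $A\cup B=V$ and no edge joins $A\setminus B$ to $B\setminus A$. A *decomposition* is a split with $A\cap B$ complete. A distribution over $V$ is *Markov* if it has the property in (2) for every decomposition.

## 3. Hyper Markov laws.

**3.1. *Definition and chain rule.*** The distributions over a given set of vertices form a standard Borel space under the $\sigma$-field generated by the evaluations $P\mapsto P(E)$ [Kechris (1995), Section 17.E]. A *law* $\mathfrak L$ is the distribution of a random element $\theta$ of such a space, and $\mathfrak L_A$ is the law of $\theta_A$.

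**DEFINITION 3.1.** Under a given law, write $A\bowtie B$ if both

(a) $\theta_{A\cup B}=\theta_A\star\theta_B$ almost surely, and

(b) $\theta_A \perp\!\!\!\perp \theta_B\mid\theta_{A\cap B}$.

A law over $V$ is *hyper Markov* if $A\bowtie B$ for every decomposition $(A,B)$ of $\mathscr G$.

This agrees with Definition 3.5 of DL, since the finitely many conditions (a) say that the law is concentrated on the Markov distributions. The relation $A\bowtie B$ is symmetric, depends only on $\mathfrak L_{A\cup B}$, and holds trivially if $A\subseteq B$.

Laws $\mathscr M$ over $A$ and $\mathscr N$ over $B$ are *hyperconsistent* if $\mathscr M_{A\cap B}=\mathscr N_{A\cap B}$. Exactly one law over $A\cup B$ then has these marginals and satisfies $A\bowtie B$. For (b) requires $(\theta_A,\theta_B)$ to be the conditionally independent coupling of $\mathscr M$ and $\mathscr N$; this pair is almost surely consistent, and (a) then defines $\theta_{A\cup B}$. The resulting law is the *hyper Markov combination* $\mathscr M\odot\mathscr N$.

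**LEMMA 3.2 (Chain rule).** *Under any law, if $A\cap B\subseteq D\subseteq B$, then*

$$
A\bowtie B\quad\Longleftrightarrow\quad A\bowtie D\ \text{ and }\ (A\cup D)\bowtie B. \tag{3}
$$

PROOF. Put $S=A\cap B$, so that $A\cap D=S$ and $(A\cup D)\cap B=D$. For each fixed value of $\theta$, apply (1) with

$$
(U,Y,Z,W)=(X_A,X_B,X_D,X_S).
$$

By (2), condition (a) on the left of (3) is equivalent to the two conditions (a) on the right. We may therefore suppose that all three hold, since otherwise both sides are false.

In particular $\theta_{A\cup D}=\theta_A\star\theta_D$ almost surely, so $\theta_{A\cup D}$ and $(\theta_A,\theta_D)$ are functions of each other. Now (1), with

$$
(U,Y,Z,W)=(\theta_A,\theta_B,\theta_D,\theta_S),
$$

gives the same equivalence for the conditions (b). □

NOTE. Condition (b) alone does not obey (3). Let a fair coin $\varepsilon\in\{0,1\}$ select the distribution $\theta$ under which $X_2$ is uniform on $\{0,1\}$ and $X_1=X_3=X_2+\varepsilon \pmod 2$. Then $\theta_1$ and $\theta_2$ are constant, while each of $\theta_{12}$ and $\theta_{23}$ determines $\varepsilon$. So (b) holds for the pair $\{1\},\{2,3\}$ and fails for $\{1,2\},\{2,3\}$.

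**3.2. *Existence and uniqueness.*** The chain rule reduces the hyper Markov property to one condition for each clique after the first.

**PROPOSITION 3.3.** *For any law over $V$ the following are equivalent:*

(i) *$A\bowtie B$ for every split $(A,B)$;*

(ii) *the law is hyper Markov;*

(iii) *$H_{i-1}\bowtie C_i$ for $i=2,\dots,k$.*

PROOF. Clearly (i) implies (ii).

Assume (ii) and fix $i$. Start from the pair $(H_{i-1},C_i)$ and, for $j=i+1,\dots,k$ in turn, add $C_j$ to a side which contains $S_j$. There is such a side because $S_j$ lies in an earlier clique. The vertices gained lie outside $H_{j-1}$, so the intersection of the two sides remains the complete set $S_i$. We arrive at a decomposition $(A,B)$ with $H_{i-1}\subseteq A$, $C_i\subseteq B$ and $A\cap B=S_i$. By (3), $A\bowtie B$ gives $A\bowtie C_i$, and then $H_{i-1}\bowtie C_i$. This proves (iii).

Assume (iii) and let $(A,B)$ be a split. Put $A_i=A\cap H_i$ and $B_i=B\cap H_i$. We show by induction that $A_i\bowtie B_i$; the case $i=k$ is (i). For $i=1$ one set contains the other. For $i>1$ we may suppose by symmetry that $C_i\subseteq A$, so that

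$$
S_i\subseteq A_{i-1},\qquad A_i=C_i\cup A_{i-1},\qquad B_i=B_{i-1}\cup(A_i\cap B_i).
$$

Also $H_{i-1}=B_{i-1}\cup A_{i-1}$ and $B_{i-1}\cap A_i\subseteq A_{i-1}$. Three applications of (3), starting from (iii) and the inductive hypothesis, now complete the step:

$$
\begin{aligned}
C_i\bowtie H_{i-1}\ &\Longrightarrow\ A_i\bowtie H_{i-1} &&(D=A_{i-1}),\\
B_{i-1}\bowtie A_{i-1}\ \text{ and }\ H_{i-1}\bowtie A_i\ &\Longrightarrow\ B_{i-1}\bowtie A_i &&(D=A_{i-1}),\\
B_{i-1}\bowtie A_i\ &\Longrightarrow\ B_i\bowtie A_i &&(D=A_i\cap B_i).\qquad\square
\end{aligned}
$$

We can now prove Theorem 3.9 of DL.

**THEOREM 3.4.** *Let $\mathscr M_1,\dots,\mathscr M_k$ be pairwise hyperconsistent laws over $C_1,\dots,C_k$. Then the recursion*

$$
\mathfrak L^{1}=\mathscr M_1,\qquad \mathfrak L^{i}=\mathfrak L^{i-1}\odot\mathscr M_i\quad(i=2,\dots,k) \tag{4}
$$

*is well defined, and $\mathfrak L^k$ is the unique hyper Markov law over $\mathscr G$ with clique marginals $\mathscr M_1,\dots,\mathscr M_k$.*

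PROOF. Suppose that $\mathfrak L^{i-1}$ has marginals $\mathscr M_1,\dots,\mathscr M_{i-1}$. Since $S_i\subseteq C_j\cap C_i$ for some $j<i$, it is hyperconsistent with $\mathscr M_i$. So $\mathfrak L^i$ exists and extends both laws.

By the characterization of $\odot$, a law over $V$ has the given clique marginals and satisfies (iii) if and only if its marginals over $H_1,\dots,H_k$ obey (4), that is, if and only if it equals $\mathfrak L^k$. By Proposition 3.3, (iii) is the hyper Markov property. □

**3.3. *Some consequences.*** The global property, Theorem 3.10 of DL, has been obtained along the way.

**COROLLARY 3.5.** *If $\theta$ has a hyper Markov law and $S$ separates $A$ from $B$ in $\mathscr G$, then*

$$
\theta_{A\cup S} \perp\!\!\!\perp \theta_{B\cup S}\mid\theta_S .
$$

PROOF. Let $A'$ consist of $S$ and the connected components of $V\setminus S$ which meet $A$. Let $B'$ consist of $S$ and the remaining components. Then $(A',B')$ is a split with $A\subseteq A'$, $B\subseteq B'$ and $A'\cap B'=S$, and Proposition 3.3(i) applies. □

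Under a point mass, condition (b) is vacuous, so the point mass at $P$ is hyper Markov exactly when $P$ is Markov. Moreover $\odot$ acts on point masses as $\star$. Hence Theorems 2.6 and 2.8 of DL, on ordinary Markov distributions, are special cases of Theorem 3.4 and Proposition 3.3. In particular, every Markov distribution $P$ satisfies

$$
P_{H_i}=P_{H_{i-1}}\star P_{C_i},\qquad i=2,\dots,k. \tag{5}
$$

## 4. Sampling laws of maximum likelihood estimators.

Proposition 3.3 also shortens the proof of the principal sampling result of DL, their Theorem 4.22. The completeness argument below is theirs, and goes back to Basu (1955). The further induction over decompositions, in their Propositions 4.20 and 4.21, is no longer needed.

Let $\mathscr P$ be a family of Markov distributions, and let $Y_A=(X_A^1,\dots,X_A^n)$ be the $A$-components of a random sample from $\theta\in\mathscr P$. As in DL, the maximum likelihood estimator $\hat\theta$ is taken to be well defined, with Markov distributions as its values. A model which is *very good* in their sense has, for every complete set $C$, the following properties:

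1. The marginal $\theta_C$ and the conditional distribution given $X_C$ vary independently over $\mathscr P$. [This is the strong meta Markov condition for the decomposition $(C,V)$.]
2. The statistic $\hat\theta_C$ is boundedly complete, and is sufficient for $\theta_C$ based on $Y_C$.

By the first property, the marginal and conditional factors of the likelihood are maximized separately, so $\hat\theta_C$ is a function of $Y_C$.

**THEOREM 4.1.** *Under these conditions the sampling law of $\hat\theta$ is hyper Markov for every $\theta\in\mathscr P$.*

PROOF. Fix $i\ge2$ and write $C=C_i$, $H=H_{i-1}$ and $S=S_i$. By Proposition 3.3 it suffices to show that $H\bowtie C$ under the law of $\hat\theta$. Applied to the values of $\hat\theta$, equation (5) gives condition (a). It also shows that $\hat\theta_H$ is a function of $\hat\theta_{C_1},\dots,\hat\theta_{C_{i-1}}$, and hence of $Y_H$.

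For bounded $g$, sufficiency allows us to take

$$
\mathbf E\{g(Y_S)\mid\hat\theta_C\}-\mathbf E\{g(Y_S)\mid\hat\theta_S\}
$$

to be a bounded function of $\hat\theta_C$ not depending on $\theta$. Its mean is zero for every $\theta$, so it vanishes almost surely. Thus $\hat\theta_C \perp\!\!\!\perp Y_S\mid\hat\theta_S$.

Equation (5) for $\theta$, with the independence of the observations, gives $Y_C \perp\!\!\!\perp Y_H\mid Y_S$, and so $(\hat\theta_C,Y_S) \perp\!\!\!\perp Y_H\mid Y_S$. By (1), $\hat\theta_C \perp\!\!\!\perp Y_H\mid\hat\theta_S$. Since $\hat\theta_H$ is a function of $Y_H$, condition (b) follows. □

## APPENDIX

**Measurability of the Markov combination.** Let $Q$ over $A$ and $R$ over $B$ be consistent, and put $P=Q\star R$. Fix successively finer finite partitions $\pi_1,\pi_2,\dots$ which generate the $\sigma$-field of $X_{A\cap B}$. For events $E$ and $F$ determined by $X_A$ and $X_B$ respectively, martingale convergence and bounded convergence give

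$$
P(E\cap F)=\mathbf E_P\{P(E\mid X_{A\cap B})\,P(F\mid X_{A\cap B})\}
=\lim_{m\to\infty}\sum_{K\in\pi_m}\frac{Q(E\cap K)\,R(F\cap K)}{Q(K)},
$$

where $0/0=0$. The right-hand side is measurable in $(Q,R)$. The events $E\cap F$ are closed under intersection and generate the $\sigma$-field of $X_{A\cup B}$. By the $\pi$–$\lambda$ theorem, $Q\star R$ is a measurable function of $(Q,R)$.
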